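# THE PRICE OF JOINING LATE: TIGHT BOUNDS FOR ARRIVALS, DEPARTURES AND ADVANCE NOTICE IN NON-CONVEX DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many rounds a decentralized network needs to deliver an $\epsilon$-stationary model for every membership it passes through. We determine this number up to a universal constant, over all randomized algorithms, for nonnegative $L$-smooth losses with initial value at most $\Delta$ and heterogeneity $\zeta$, at every noise level and diameter. The answer is governed by $K=\min\{\zeta^2,L\Delta\}/\epsilon^2$. The $k$-th arrival costs, amortized, a fraction $\min\{1,K/k\}$ of a training run from scratch. Doubling a large network therefore costs $\Theta(K)$ runs, and no form of warm starting improves on periodic restarts. Halving it costs $\Theta(1)$ runs, although the same objectives are visited in the opposite order. The gap is due to lateness alone. If a network of $k$ members can reach its next $\alpha k$ clients in advance, a doubling costs $\Theta(\min\{K,1/\alpha\})$ runs. A gap of order $1/\epsilon$ remains for independent, identically distributed clients. The usual protocol, which averages the newcomer in and keeps training, can need $2^{\Omega(K)}$ runs.

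## 1 INTRODUCTION

When a client joins a decentralized training run, the objective changes, and the usual response is to continue from the current model. Anonymous (2026) analyzes this response for decentralized SGD (Lian et al., 2017) without convexity. That work bounds the effect of one arrival by transient terms, the main one proportional to the suboptimality inherited at the join. It also asks what an arbitrary treatment of the arrival could achieve. An upper bound for one algorithm cannot answer that question, and it does not say how the inherited suboptimalities accumulate when clients keep coming.

We answer the question in the minimax sense. To isolate lateness, we fix the clients and the sequence of objectives to be solved, and vary only when each client can first be reached. Table 1 gives the outcome. When heterogeneity is unrestricted, $K=L\Delta/\epsilon^2$, so with exact gradients lateness turns the complexity $\epsilon^{-2}$ into $\epsilon^{-4}$.

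*Table 1: Cost, in training runs from scratch, of serving every membership between $n/2$ and $n$, for $n\ge K$.*

| How the membership changes | Worst-case cost |
|---|---|
| Clients leave, unannounced | $\Theta(1)$ |
| Clients join, all reachable from the start | $\Theta(1)$ |
| Clients join with notice $\alpha$ | $\Theta(\min\{K,1/\alpha\})$ |
| Clients join, unannounced | $\Theta(K)$ |
| The same, if training simply continues | $2^{\Omega(K)}$ |

Departures are cheap because removing a nonnegative loss lowers the total loss everywhere, so no progress is undone. Showing that arrivals are expensive is harder. A newcomer has weight only $1/k$, it can only raise the total loss, and at any one point few clients may have unusual gradients. Yet each newcomer must destroy every stationary point the network can find, and leave a fresh descent of depth $\Omega(\Delta)$. We achieve this with a landscape that behaves like a binary counter whose digits occupy geometrically decreasing scales.

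The paper makes three contributions.

1. We determine the round complexity of arrivals for every amount of notice, with no logarithmic gap (Section 3.1). Each of the first $\Omega(K)$ unannounced arrivals costs a full training run, however long the incumbents have trained.
2. We show that half of a network can leave for the cost of one run (Section 3.2). The same procedure, run backward through the announced clients, uses advance notice optimally (Section 4).
3. We show that a polynomial gap needs no distribution shift, and that never restarting can be exponentially worse than optimal (Section 3.3).

## 2 PROBLEM FORMULATION

### 2.1 DECENTRALIZED OPTIMIZATION WITH CHANGING MEMBERSHIP

Clients $1,\dots,n$ are the vertices of a graph and hold losses $f_i:\mathbb R^d\to\mathbb R$. Put $F_k=\frac1k\sum_{i\le k}f_i$. The first $n_0\ge1$ clients are *members* at the start, and the others become members in order. The *notice* is a number $\alpha\in[0,1]$. While there are $k$ members, the clients of index at most $(1+\alpha)k$ are *present*. An ordinary late join has $\alpha=0$.

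In one round, every present client draws one stochastic gradient of its own loss at a point of its choice. It then sends arbitrary messages to its present neighbors. Between rounds, client 1 may *release* a model $\theta_k$, and client $k+1$ then becomes a member. Several releases may fall between the same two rounds. Let $\tau_k$ be the number of rounds completed when $\theta_k$ is released.

Algorithms may be randomized and have unlimited memory and local computation. They know the problem parameters, the current $k$ and the graph on the present clients.

In the *departure problem* all $n$ clients start as members, and client $k$ disappears once $\theta_k$ is released, for $k=n,n-1,\dots,n_0$. The algorithm does not know the order of departure, except that client 1 is last.

### 2.2 THE COMPLEXITY CRITERION

An algorithm is *correct* if $\mathbb E\|\nabla F_k(\theta_k)\|\le\epsilon$ for all $k\in[n_0,n]$, on every admissible instance in every dimension. Its *cost* is the supremum over instances of the expected number of rounds until the last release. Write $Q_\alpha(n_0,n)$ for the infimum of the costs of correct algorithms for arrivals, and $Q_{\rm leave}(n_0,n)$ for departures. The algorithm sets its own pace, so a lower bound must survive any amortization across arrivals.

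## 3 COMPLEXITY ANALYSIS

An instance is admissible under five conditions. (A1) Every $f_i$ has an $L$-Lipschitz gradient. (A2) $f_i\ge0$ and $f_i(0)\le\Delta$. (A3) Each oracle call uses fresh randomness and is unbiased with variance at most $\sigma^2$. (A4) $\frac1k\sum_{i\le k}\|\nabla f_i-\nabla F_k\|^2\le\zeta^2$ everywhere, for $k\in[n_0,n]$, where $\zeta=\infty$ is allowed. (A5) For the same $k$, the first $k$ clients induce a graph of diameter at most the integer $D\ge1$. Define

$$N=\frac{L\Delta}{\epsilon^2},\quad K=\min\Big\{N,\frac{\zeta^2}{\epsilon^2}\Big\},\quad K_\alpha=\min\Big\{K,\frac1\alpha\Big\},\quad C_k=N\Big(\min\{D,k\}+\frac{\sigma^2}{k\epsilon^2}\Big).$$

The quantity $C_k$ is the order of the optimal cost of training a fixed network of $k$ clients (Lu & De Sa, 2021). We call it one *training run*. Throughout, $K$ exceeds a universal constant. The constant $c>0$ and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are universal.

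### 3.1 ARRIVALS

**Theorem 1 (Round complexity of arrivals).** *For all $1\le n_0\le n$ and $\alpha\in[0,1]$,*

$$Q_\alpha(n_0,n)\;\asymp\;C_{n_0}+\sum_{k=n_0+1}^n\min\Big\{1,\frac{K_\alpha}{k}\Big\}\,C_k. \tag{1}$$

At $\alpha=0$ the upper bound is attained by discarding the model and retraining whenever the network has grown by a factor $1+\Theta(1/K)$. No choice of initialization, step size or gradient tracker improves on this by more than a constant. Preparation does not help either.

**Theorem 2 (Earlier training does not shorten a join).** *Let $\alpha=0$ and $n\le cK$. For every correct algorithm of finite cost there is a distribution on admissible instances under which $\mathbb E[\tau_k-\tau_{k-1}]\ge cC_k$ for all $k\in(n_0,n]$.*

A single arrival is therefore all or nothing, up to constants. It costs a full run when $n\le cK$, and by Proposition 7 it needs no further round when $n_0\ge10^4K$.

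### 3.2 DEPARTURES

**Theorem 3 (Round complexity of departures).** *If $n/2\le n_0\le n$, then $Q_{\rm leave}(n_0,n)\asymp C_n$.*

Theorems 1 and 3 together give the comparison in the title.

**Corollary 4 (The price of lateness).** *For $n=2n_0$,*

$$\frac{Q_\alpha(n_0,n)}{Q_1(n_0,n)}\asymp\frac{Q_\alpha(n_0,n)}{Q_{\rm leave}(n_0,n)}\asymp\min\Big\{n,\ \frac{L\Delta}{\epsilon^2},\ \frac{\zeta^2}{\epsilon^2},\ \frac1\alpha\Big\}.$$

Here $\alpha=1$ means that everyone is present from the first round. The three problems have the same instances and require the same outputs.

### 3.3 LIMITS ON REUSING A TRAINED MODEL

The clients behind Theorem 1 arrive in an adversarial order. A polynomial price remains without such an order.

**Theorem 5 (Independent clients).** *Let $\alpha=0$, $D=1$, $\zeta=\infty$, $n_0=1$ and $n\le c\sqrt N$. Suppose an algorithm is correct, with finite cost, when clients are drawn independently and uniformly from an unknown finite population satisfying (A1)–(A3), with expectations including the draw. Then for some random population, $\mathbb E[\tau_k-\tau_{k-1}]\ge cC_k$ for all $2\le k\le n$.*

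Next take decentralized SGD with exact gradients and exact averaging on a complete graph, where each newcomer starts from its neighbors' average. All clients then share one iterate, which starts at $0$ and obeys $\theta\leftarrow\theta-\eta_t\nabla F_k(\theta)$. The *continuing protocol* runs this recursion with any steps $\eta_t\in[0,1/L]$ and releases its current iterate only when that iterate is $\epsilon$-stationary. Both rules of Anonymous (2026) are covered.

**Theorem 6 (Continuing can take exponential time).** *On some admissible instance with $d=1$, the continuing protocol needs at least $cN\exp\big(c\sum_{k=n_0+1}^n\min\{1,K/k\}\big)$ rounds.*

This agrees with the bound of Anonymous (2026). Each transient does decay, but the inherited suboptimality can double from one join to the next.

## 4 THE SWEEP AND RESTART RULES

One procedure gives all our upper bounds. It trains for the largest available membership and then removes clients, without reinitializing. Put $\beta=10^{-4}/K$ and $\gamma=\epsilon/40$.

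**Algorithm 1** $\mathrm{Sweep}(k^-,k^+)$, for $n_0\le k^-\le k^+\le\min\{n,2k^-\}$.

1. Set $x\leftarrow0$ and $j\leftarrow k^+$.
2. Repeat $x\leftarrow x-g/L$, where $g$ estimates $\nabla F_j(x)$ with mean squared error at most $\gamma^2/16$. Stop as soon as the mean of $\|g\|^2$ over the steps taken at this $j$ is at most $\gamma^2$.
3. Store $\hat\theta_j$, drawn uniformly from the points at which those estimates were computed.
4. Replace $j$ by the largest integer strictly below $j/(1+\beta)$. If $j\ge k^-$, return to line 2.

**Proposition 7 (One sweep costs one run).** *Algorithm 1 takes $O(C_{k^-})$ rounds in expectation. Each stored model satisfies $\mathbb E\|\nabla F_k(\hat\theta_j)\|\le\epsilon$ for every $k\in[n_0,n]$ with $j/(1+\beta)\le k\le(1+\beta)j$.*

We say that $\hat\theta_j$ *covers* these $k$. For departures, the *sweep rule* runs $\mathrm{Sweep}(n_0,n)$ and executes lines 2 and 3 when the membership reaches $j$. For arrivals, the *restart rule* releases a stored model whenever one covers the current $k$. Otherwise it first runs $\mathrm{Sweep}(k,\min\{n,\lfloor(1+\alpha)k\rfloor\})$.

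## 5 RELATED WORK

**Fixed networks.** Carmon et al. (2020) and Arjevani et al. (2023) determine the complexity of finding a stationary point on one machine. Lu & De Sa (2021) obtain $C_n$ for zero-respecting decentralized algorithms. Appendix C.2 adapts ideas from these works, namely gated chains, noise confined to the first unexplored link, and links split between distant clients as in Scaman et al. (2017). Random hidden directions follow Woodworth & Srebro (2016). The new ingredient is the counter of Appendix C.3, which forces an algorithm through arbitrarily many chains within one budget $\Delta$.

**Changing membership.** Anonymous (2026) is the closest work and the source of our question. Ruan et al. (2021) and Sun et al. (2023) treat arrivals under strong convexity. Mavrothalassitis et al. (2024) require a solution for every prefix of a strongly convex finite sum, and we borrow from them the idea of recomputing at geometrically spaced sizes. To our knowledge, neither the gap between arrivals and departures nor the value of notice has been determined for stationary points.

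**Time-varying objectives.** Hazan et al. (2017) and Hallak (2026) bound non-convex local regret and the gradient steps used to attain it. Their lower bounds concern regret. The potential argument behind Proposition 7 is a one-sided form of the one Hazan et al. use for bounded losses. Reversing a known sequence of updates is a standard device in dynamic algorithms.

**Warm starting.** Ash & Adams (2020) observe a loss of generalization after warm starts, and Dohare et al. (2024) a loss of trainability accompanied by growing weights. Theorem 6 is a worst-case counterpart of the second observation.

## 6 CONCLUSION

Lateness multiplies the worst-case cost of serving a growing non-convex network by as much as $\min\{\zeta^2,L\Delta\}/\epsilon^2$. No treatment applied at or after the join removes this factor. Reaching clients early reduces it in inverse proportion to the notice, and departures never incur it.

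## REPRODUCIBILITY STATEMENT

The paper has no experiments. The appendix proves every result, using only standard probability inequalities and the spherical cap bound stated in Appendix C.1.

# Appendix: Supplementary Material

## A Overview

Appendix B proves the upper bounds. Appendix C builds the hard instance and establishes its deterministic properties. Appendix D derives the lower bounds, and Appendix E lists limitations.

## B Proofs: The Upper Bounds

### B.1 Drift of the gradient

**Lemma 8 (Drift).** *If $n_0\le k\le l\le\min\{n,(1+\beta)k\}$, then*

$$\|\nabla F_l(x)-\nabla F_k(x)\|\le\min\big\{\zeta\sqrt\beta,\ 2\beta(\sqrt{2L\Delta}+L\|x\|)\big\}.$$

*Proof.* Let $l>k$ and $v=\nabla F_k-\nabla F_l$. The vectors $\nabla f_i-\nabla F_l$ have mean $v$ over $i\le k$ and mean $-kv/(l-k)$ over $k<i\le l$. Jensen's inequality and (A4) give $l\zeta^2\ge\frac{kl}{l-k}\|v\|^2$, which is the first bound. For the second, $F_l-F_k$ is $\frac{l-k}l$ times a difference of two averages of losses. By (A1) and (A2), $\|\nabla f_i(0)\|^2\le2L\Delta$, so $\|\nabla f_i(x)\|\le\sqrt{2L\Delta}+L\|x\|$. □

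### B.2 Proof of Proposition 7

*Step 1, the number of steps.* The sweep visits $q\le2/\beta$ values of $j$. Let $e$ be the error in the estimate $g$. Smoothness gives

$$F_j(x-g/L)\le F_j(x)-\frac{\|g\|^2}{2L}+\frac{\langle e,g\rangle}L\le F_j(x)-\frac{\|g\|^2}{4L}+\frac{\|e\|^2}L.$$

The potential $\frac1{k^+}\sum_{i\le j}f_i(x)$ is nonnegative, is at most $\Delta$ initially, and does not increase when $j$ decreases. Since $\frac12\le j/k^+\le1$, every initial segment of the sweep satisfies

$$\sum\|g\|^2\le8L\Delta+8\sum\|e\|^2.$$

At each $j$ the stopping test fails at every step before the latest, so the segment has at most $q+\gamma^{-2}\sum\|g\|^2$ steps. Let $J$ be the total number of steps and $J'=\min\{J,t\}$. Then $\mathbb EJ'\le q+8L\Delta/\gamma^2+\frac12\mathbb EJ'$. Letting $t\to\infty$ gives

$$\mathbb EJ\le 4/\beta+16L\Delta/\gamma^2=O(N). \tag{2}$$

For one step, client 1 broadcasts $x$ along a shortest-path tree, each of the $j$ clients averages $\max\{1,\lceil16\sigma^2/(j\gamma^2)\rceil\}$ samples, and the results are summed along the tree. This takes $O(C_{k^-}/N)$ rounds, which proves the claim on the cost.

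*Step 2, the stored model.* Suppose $m$ steps are taken at $j$. The stopping test and Cauchy–Schwarz give $\sum_{t\le m}\|g_t\|\le m\gamma$. Hence

$$\mathbb E\|\nabla F_j(\hat\theta_j)\|\le\gamma+\mathbb E\,\frac1m\sum_{t\le m}\|e_t\|.$$

Set $e_t=0$ for $t>m$. Write $\|e_t\|$ as its conditional mean, which is at most $\gamma/4$, plus a martingale difference $d_t$ with $\mathbb Ed_t^2\le\gamma^2/16$. For $Z_t=\sum_{s\le t}d_s/s$ we have $\sum_{t\le m}d_t=mZ_m-\sum_{t<m}Z_t\le2m\sup_t|Z_t|$. Doob's inequality gives $\mathbb E\sup_t|Z_t|\le\frac{2\pi}{\sqrt6}\cdot\frac\gamma4$. Therefore $\mathbb E\|\nabla F_j(\hat\theta_j)\|\le3\gamma$.

*Step 3, the covered memberships.* If $K=\zeta^2/\epsilon^2$, Lemma 8 bounds the drift by $\epsilon/100$. Otherwise $K=N$. Every iterate has $L\|x\|\le\sum\|g\|\le\gamma J$, so Lemma 8 and (2) bound the expected drift by

$$2\beta\sqrt{2L\Delta}+8\gamma+32\beta L\Delta/\gamma\le\epsilon/2.$$

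In both cases the total is below $\epsilon$. □

### B.3 The upper bounds in Theorems 1 and 3

The models of one sweep cover all of $[k^-,k^+]$, and the steps at $j$ need only the first $j$ clients. This proves the upper bound in Theorem 3.

Under the restart rule, let consecutive sweeps start at $k<k'$. Then $k'\le4k$ and $k'-k\ge\max\{1,\alpha k,\beta k\}$. Since $C_l\asymp C_{k'}$ for $l\in[k,k']$, we get $C_{k'}=O\big(\sum_{k<l\le k'}\min\{1,K_\alpha/l\}C_l\big)$. Summing over the sweeps, the first of which costs $O(C_{n_0})$, proves the upper bound in (1). □

## C Proofs: The Hard Instance

We work in normalized units, with integers $1\le\kappa\le T$, $T\ge2$, and a probability $p\in(0,1]$. Set $k_0=n_0$ and $k_{r+1}=k_r+\lceil k_r/\kappa\rceil\le2k_r$. Let $R$ be the largest $r$ with $k_r\le n$. The *stage* of client $i$ is $r(i)=\min\{r:i\le k_r\}\le R+1$. Directly from the definition,

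$$\mu_r:=\frac{k_r}{k_r-k_{r-1}}\le2\kappa,\qquad \sum_{k_r<k\le k_{r+1}}\min\{1,\kappa/k\}\le2. \tag{3}$$

### C.1 Blocks and keys

Fix smooth nonincreasing functions $a,\tilde a:[0,\infty)\to[0,1]$ and $b:[0,\infty)\to[0,10]$ such that

- $a=1$ on $[0,\frac14]$ and $a=0$ on $[\frac13,\infty)$;
- $\tilde a=1$ on $[0,\frac13]$ and $\tilde a=0$ on $[\frac12,\infty)$;
- $b$ is constant near $0$, $b'\le-4$ on $[\frac14,2]$, and $b=0$ on $[3,\infty)$.

The variable consists of *blocks* in $\mathbb R^{d_0}$, each with its own unit vector, called its *key*. For a block with variable $y$ and key $u$, put

$$A=a(\|y-u\|),\qquad\tilde A=\tilde a(\|y-u\|),\qquad B=b(\|y-u\|).$$

Subscripts will name the block. A point is *near* the key if $\|y-u\|\le\frac12$. Otherwise $A$ and $\tilde A$ vanish on a neighborhood of it.

For a fixed unit vector $v$, a uniform unit vector $u$ and $0\le t<1$, we have $\Pr(\langle u,v\rangle\ge t)\le e^{-d_0t^2/2}$ (Ball, 1997, Lemma 2.2). Nearness implies $\langle u,y/\|y\|\rangle\ge\sqrt3/2$. So a fixed point is near a uniform key with probability at most $e^{-3d_0/8}$.

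**Lemma 9 (Pull).** *If $g\ge\frac12$, $g'\ge0$ and $\|y-u\|>\frac14$, then $\|y-g\nabla B-g'\nabla A\|\ge1$.*

*Proof.* With $\varrho=\|y-u\|$, the vector equals $u+\big(\varrho+g|b'(\varrho)|+g'|a'(\varrho)|\big)\frac{y-u}\varrho$. The bracket is at least $2$, because either $\varrho\ge2$ or $g|b'(\varrho)|\ge2$. □

Call a function *tame* if its value, gradient norm and Hessian operator norm are $O(1)$. The functions $A,\tilde A,B$ are tame. If $S\ge0$ has Hessian $O(1)$, then $\|\nabla S\|^2=O(S)$, so $a(S)$ is tame. For a sum of functions of disjoint variables, squared gradient norms add and the Hessian norm is the largest individual one.

### C.2 The chains and the graph

Put client $i$ in layer $(i-1)\bmod(D+1)$, and connect clients in equal or consecutive layers. Every prefix has diameter at most $D$. The first $k_r$ clients occupy layers $0,\dots,D_r$, where $D_r=\min\{D,k_r-1\}$.

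Among these $k_r$ clients, let $S_{r,j}$ be those in layers at most $D_r/3$ when $j$ is odd, and those in layers at least $2D_r/3$ when $j$ is even. Each set contains at least a third of the occupied layers, hence at least $k_r/6$ clients. Put $\delta_r=\max\{1,\lceil D_r/3\rceil\}$. Unless $k_r=1$, the two sets are at distance at least $\delta_r$ in the whole graph. The weights

$$w_{r,j}(i)=\frac{k_r}{|S_{r,j}|}\mathbf 1\{i\in S_{r,j}\}$$

lie in $[0,6]$ and average to $1$ over $i\le k_r$.

For each $0\le r\le R$, take blocks $z_{r,1},\dots,z_{r,T}$. Suppress $r$ in their subscripts and set $A_0=1$. Define

$$H_r=\sum_{j=1}^TA_{j-1}B_j,\qquad E_{r,j}=A_{j-1}B_j\,a\Big(\sum_{j'\ge j}\tilde A_{j'}\Big),$$

$$H^\xi_{r,i}=H_r+\sum_{j=1}^T\Big(\frac{w_{r,j}(i)\,\xi}p-1\Big)E_{r,j},$$

where $\xi$ is a Bernoulli($p$) *coin*. Each $E_{r,j}$ is tame. For fixed $r$ their supports are disjoint, because $\tilde A_{j-1}=1$ on the support of $E_{r,j}$ when $j\ge2$.

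The mean $H_{r,i}=\mathbb E_\xi H^\xi_{r,i}$ lies in $[0,60T]$. Separating odd and even $j$ shows that it has gradient $O(\sqrt T)$ and Hessian $O(1)$. Its average over $i\le k_r$ is exactly $H_r$.

### C.3 The counter

The counter selects chain $r$ at stage $r$. It has levels $\ell=0,\dots,h$, where $h=\lceil\log_4\kappa\rceil$. Level $\ell$ advances by one position every $2^\ell$ stages. Its scale is $s_\ell=MT2^{-\ell}\ge1$, where $M=240\max|a'|$.

Level $\ell$ has blocks $x_{\ell,j}$ for $0\le j\le R+1$. The functions $A_{\ell,j},B_{\ell,j}$ and nearness refer to the scaled variables $y_{\ell,j}=x_{\ell,j}/s_\ell$. With $y_\ell=(y_{\ell,j})_j$, define the *gates*

$$X_{\ell,j}=\chi_\ell A_{\ell,j},\qquad\chi_\ell=a(\|y_\ell\|/32).$$

On the support of $X_{\ell,j}$ we have $\|y_{\ell,j}\|\ge2/3$ and $\|y_\ell\|\le32/3$. Thus each point lies in the supports of at most $256$ gates of a level. We call this *bounded overlap*.

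For $0\le r\le R+1$, put

$$\lambda^r_{\ell,j}=(1-|r2^{-\ell}-j|)_+,\qquad\omega^r_{\ell,j}=\min\{2,(1+j-r2^{-\ell})_+\},\qquad P^r_\ell=\sum_j\lambda^r_{\ell,j}B_{\ell,j}.$$

The weights $\lambda^r_{\ell,j}$ sum to $1$ over $j$, and at most two are nonzero. Define

$$W^r_{\ell,j}=4\lambda^r_{\ell,j}P^r_{\ell-1}+120\,\omega^r_{\ell,j},\qquad G_r=-s_hP^r_h-\sum_{\ell=1}^hs_\ell\sum_jX_{\ell,j}W^r_{\ell,j}.$$

An open gate at the current position of level $\ell$ pulls level $\ell-1$ toward its own current position. The term in $\omega$ ensures that, apart from the top term, advancing the counter only raises the landscape. Write

$$G_r-G_{r-1}=U_r+V_r,\qquad U_r=-s_h(P_h^r-P_h^{r-1}).$$

**Lemma 10 (The counter advances gently).** *With derivatives taken in $x$:*

1. *$|G_r|=O(T)$, $\|\nabla G_r\|^2=O(\kappa)$ and $\|\nabla^2G_r\|=O(1)$.*
2. *$|U_r|=O(T/\kappa)$, $\|\nabla U_r\|^2=O(1/\kappa)$ and $\|\nabla^2U_r\|=O(1/T)$.*
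3. *$V_r\ge0$, $V_r(0)=0$ and $\|\nabla^2V_r\|=O(1/T)$. At every point, $\sum_r\|\nabla V_r\|^2=O(1)$.*

*Proof.* If $\psi$ is tame in $(y_\ell,y_{\ell-1})$, then $s_\ell\psi$ has value $O(s_\ell)$, gradient $O(1)$ and Hessian $O(1/s_\ell)$ in $x$. By bounded overlap, the $\ell$-th term of $G_r$ has this form. Terms with $\ell$ of equal parity use disjoint variables. Part 1 follows, since $h+1=O(\kappa)$.

For $j=\lfloor(r-1)2^{-\ell}\rfloor$ we have

$$P^r_\ell-P^{r-1}_\ell=2^{-\ell}(B_{\ell,j+1}-B_{\ell,j}).$$

Part 2 follows from this identity at $\ell=h$, using $4^h\ge\kappa$ and $2^\ell s_\ell=MT$.

For part 3, the interval from $(r-1)2^{-\ell}-j$ to $r2^{-\ell}-j$ either avoids $(-1,1)$ or lies in $[-1,1]$. In the first case $W^r_{\ell,j}=W^{r-1}_{\ell,j}$. The second case occurs for at most $2^{\ell+1}$ values of $r$. In it, $4\lambda_{\ell,j}P_{\ell-1}$ changes by at most $4(10+20)2^{-\ell}$, while $120\,\omega_{\ell,j}$ falls by exactly $120\cdot2^{-\ell}$. So $W^{r-1}_{\ell,j}-W^r_{\ell,j}$ is nonnegative and equals $2^{-\ell}$ times a tame function.

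The $\ell$-th term of $V_r$ is therefore nonnegative, with gradient $O(2^{-\ell})$ and Hessian $O(2^{-\ell}/s_\ell)=O(1/T)$. It vanishes at $0$ because the gates do. At a fixed point, bounded overlap makes its gradient nonzero for only $O(2^\ell)$ values of $r$. Its squared gradients thus sum over $r$ to $O(2^{-\ell})$. Splitting by the parity of $\ell$ and summing completes the proof. □

### C.4 The clients

Let $\Psi=\frac12\|z\|^2+\frac12\sum_\ell s_\ell\|y_\ell\|^2$. Set $\hat G_0=G_0$ and $\hat G_r=G_{r-1}+\mu_r(G_r-G_{r-1})$. The oracle of client $i$ tosses a fresh coin and returns the gradient of

$$\tilde f_i^\xi=\Psi+\hat G_{r(i)}-\sum_{r=0}^RX_{0,r}H^\xi_{r,i}. \tag{4}$$

Its loss is $\tilde f_i=\mathbb E_\xi\tilde f^\xi_i$, a function of $(x,z)$. Induction on $r$ gives $\sum_{i\le k_r}\hat G_{r(i)}=k_rG_r$. So for $r\le R$ the prefix average is

$$\tilde F_{k_r}=\Psi+G_r-\sum_{r'=0}^RX_{0,r'}\bar H_{r'}, \tag{5}$$

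where $\bar H_{r'}\in[0,60T]$ depends only on chain $r'$, and $\bar H_r=H_r$.

**Lemma 11 (Admissibility).** *For a universal $c_*\ge1$, each $\tilde f_i$ is $c_*$-smooth, $\tilde f_i\ge-c_*T$ and $\tilde f_i(0)\le c_*T$. The oracle variance is at most $c_*(1-p)/p$. Every prefix satisfies (A4) with right side $c_*\kappa$.*

*Proof.* The function $\Psi$ is nonnegative, $1$-smooth and zero at $0$. By Lemma 10 and $\mu_r\le2\kappa\le2T$, the function $\hat G_r$ has Hessian $O(1)$, is at least $-O(T)$, and is $O(T)$ at $0$. A gate $X_{0,r}$ has gradient $O(1/T)$ and Hessian $O(1/T^2)$. By the product rule and bounded overlap, $\sum_rX_{0,r}H_{r,i}$ has value $O(T)$ and Hessian $O(1)$. This proves the first sentence.

Any sum $\sum_rX_{0,r}\sum_jc_{r,j}E_{r,j}$ with $|c_{r,j}|\le6$ has gradient $O(1)$. The oracle error is $\xi/p-1$ times such a gradient, which gives the variance bound.

The same observation shows that $\nabla\tilde f_i$ lies within $\|\nabla\hat G_{r(i)}\|+O(1)$ of the common vector $\nabla(\Psi-\sum_rX_{0,r}H_r)$. A variance is at most the mean squared distance to any fixed vector. By Lemma 10, the left side of (A4) is therefore at most a constant times

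$$\kappa+\frac1k\sum_{r=1}^{r(k)}(k_r-k_{r-1})\mu_r^2\|\nabla V_r\|^2=\kappa+\sum_{r=1}^{r(k)}\frac{k_r}k\mu_r\|\nabla V_r\|^2=O(\kappa), \tag{6}$$

where we used $k_r\le2k$. □

### C.5 Where the stationary points are

At stage $r$, call the block $(\ell,j)$ *future* if $j\ge(r+1)2^{-\ell}+1$, *expired* if $j\le r2^{-\ell}-1$, and *live* otherwise. Each level has at most three live blocks.

**Lemma 12 (Stationarity completes the current chain).** *Let $r\le R$. If a point is near no future key and $\|\nabla\tilde F_{k_r}\|<1$ there, then it is near the key of $z_{r,T}$.*

*Proof.* The gradient of $\tilde F_{k_r}$ in $x_\ell$ is the gradient of $\tilde F_{k_r}/s_\ell$ in $y_\ell$. With the other variables frozen, (5) shows that the latter function equals, up to a constant,

$$\tfrac12\|y_\ell\|^2-\sum_jg_jB_{\ell,j}-\chi_\ell\sum_jg'_jA_{\ell,j},\qquad g_j,g_j'\ge0.$$

Here $g_j=\lambda^r_{h,j}$ at level $h$, and $g_j=2\lambda^r_{\ell,j}\sum_{j'}\lambda^r_{\ell+1,j'}X_{\ell+1,j'}$ at lower levels. In particular $g_j=0$ unless the block is live. For an expired block, $g'_j=0$ if $\ell\ge1$, and $g_j'\le60/M$ if $\ell=0$. Since $\chi_\ell$ is radial and nonincreasing, the gradient in block $j$ is

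$$(1+\nu)\,y_{\ell,j}-g_j\nabla B_{\ell,j}-\chi_\ell\,g'_j\nabla A_{\ell,j} \tag{7}$$

for some $\nu\ge0$, with $\nu=0$ when $\|y_\ell\|<8$.

*Step 1, the cutoffs are inactive.* For a future block, (7) equals $(1+\nu)y_{\ell,j}$. For an expired block, the last term has norm at most $\frac14$ and vanishes unless $\|y_{\ell,j}\|\ge\frac12$. In both cases (7) has norm at least $\|y_{\ell,j}\|/2$. These blocks thus contribute less than $4$ to $\|y_\ell\|^2$.

A live block has $\|y_{\ell,j}\|\le4$, since otherwise (7) would equal $(1+\nu)y_{\ell,j}$. Hence $\|y_\ell\|^2<52$, so $\chi_\ell=1$ and $\nu=0$.

*Step 2, the gates open.* Choose $j_\ell$ with $\lambda^r_{\ell,j_\ell}\ge\frac12$, so that $j_0=r$. At level $h$ we have $g_{j_h}\ge\frac12$, and Lemma 9 gives $X_{h,j_h}=1$. If $X_{\ell+1,j_{\ell+1}}=1$, then $g_{j_\ell}\ge\frac12$ at level $\ell$, and Lemma 9 gives $X_{\ell,j_\ell}=1$. Hence $X_{0,r}=1$.

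*Step 3, the chain.* With $X_{0,r}=1$, the objective depends on chain $r$ through $\frac12\|z_r\|^2-H_r$. If $A_{j-1}=1$, apply Lemma 9 with $g=1$ and $g'=B_{j+1}$, or $g'=0$ when $j=T$. It puts $z_{r,j}$ within $\frac14$ of its key, so $A_j=1$. Induction from $A_0=1$ finishes the proof. □

### C.6 Scaling

Set

$$f_i(\theta)=\frac{64c_*\epsilon^2}L\Big[\tilde f_i\Big(\frac{L\theta}{8c_*\epsilon}\Big)+c_*T\Big],$$

and scale the oracle in the same way. Gradients are multiplied by $8\epsilon$. Choose

$$T=\Big\lfloor\frac N{128c_*^2}\Big\rfloor,\qquad\kappa=\Big\lfloor\min\Big\{\frac K{128c_*^2},\frac1\alpha\Big\}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{64c_*\epsilon^2}.$$

For $K\ge256c_*^2$ we have $T\ge2$, $1\le\kappa\le T$, $T\asymp N$ and $\kappa\asymp K_\alpha$. Lemma 11 and the choice of graph give (A1)–(A5) for every choice of keys. Moreover $(1+\alpha)k_r\le k_{r+1}$.

## D Proofs: The Lower Bounds

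### D.1 Keys stay hidden

Fix a correct algorithm of finite cost, and an integer $\bar Q\ge1$ at least eight times that cost. Draw the keys independently and uniformly. Draw coins $\xi_{i,t}$ for all clients and all rounds $t\ge1$, whether or not they are used.

Let $\rho_r$ be one plus the number of rounds completed when a client of stage $r$ first becomes present, and $\infty$ if there is no such client. Thus $\rho_0=1$. Because $(1+\alpha)k_r\le k_{r+1}$,

$$\rho_{r+2}>\tau_{k_r}. \tag{8}$$

Let $t_{r,1}$ be the first round $t\ge\rho_r$ in which some client of $S_{r,1}$ has coin $1$. For $j\ge2$, let $t_{r,j}$ be the first round $t\ge t_{r,j-1}+\delta_r$ in which some client of $S_{r,j}$ has coin $1$.

Define the set $\mathcal K(i,t)$ of keys *permitted* to client $i$ in round $t$. It contains

- the counter key $(\ell,j)$ if $j<r2^{-\ell}+1$ for some $r$ with $\rho_r\le t$;
- the key of $z_{r,j}$ if $t\ge t_{r,j}+\min\{\delta_r,\operatorname{dist}(i,S_{r,j})\}$.

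Let $\mathcal K^-(i,t)$ be the union of $\mathcal K(i',t-1)$ over $i'=i$ and the neighbors of $i$. Then $\mathcal K^-(i,t)\subseteq\mathcal K(i,t)$. The permitted keys of each chain form an initial segment, since $t_{r,j+1}\ge t_{r,j}+\delta_r$.

**Lemma 13 (Hiding).** *For large enough $d_0$, the following holds with probability at least $7/8$. No query of a client $i$ in a round $t\le\bar Q$ is near a key outside $\mathcal K^-(i,t)$. No model released after $t\le\bar Q$ rounds is near a key outside $\mathcal K^-(1,t+1)$.*

*Proof.* A *schedule* is a list of release times, with times beyond $\bar Q$ recorded as $\infty$. There are at most $(\bar Q+2)^n$ schedules. Fix the coins, the algorithm's seed and a schedule. These determine all the sets $\mathcal K(i,t)$ for $t\le\bar Q$.

The *censored run* imposes this schedule, extending the algorithm arbitrarily to histories on which it is undefined. It answers client $i$ in round $t$ from (4), with $A,\tilde A,B$ replaced by $0$ in every block whose key is outside $\mathcal K(i,t)$.

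*Step 1, censored runs.* By induction on $t$, a censored query of client $i$ in round $t$ is a function of the keys in $\mathcal K^-(i,t)$. Likewise a model released after $t$ rounds is a function of the keys in $\mathcal K^-(1,t+1)$. Each is near any given other key with probability at most $e^{-3d_0/8}$. Take a union bound over schedules, queries, releases and keys. For large $d_0$, with probability at least $7/8$, the conclusion holds in the censored runs of all schedules at once.

*Step 2, censoring changes no answer.* Suppose a query of client $i$ in round $t$ is near no key outside $\mathcal K^-(i,t)$. Consider a key outside $\mathcal K(i,t)$. Its $A$ and $\tilde A$ vanish around the query. Each term of (4) contains at most one factor $B$, so it suffices to show that the coefficient of this key's $B$ also vanishes around the query.

For a counter key $(\ell,j)$, we have $\lambda^r_{\ell,j}=0$ for all $r\le r(i)$. So $B_{\ell,j}$ does not occur.

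For the key of $z_{r,j}$, no later key of that chain is permitted either. Thus $a(\sum_{j'\ge j}\tilde A_{j'})=1$ around the query, and the coefficient of $B_j$ there is

$$-X_{0,r}\,A_{j-1}\,w_{r,j}(i)\,\xi_{i,t}/p.$$

Suppose it does not vanish around the query. Then $i\in S_{r,j}$ and $\xi_{i,t}=1$. If $j=1$, the query is near the counter key $(0,r)$, so $t\ge\rho_r$. If $j\ge2$, the key of $z_{r,j-1}$ lies in $\mathcal K^-(i,t)$. Since $\operatorname{dist}(i,S_{r,j-1})\ge\delta_r$ or $\delta_r=1$, this gives $t\ge t_{r,j-1}+\delta_r$. In both cases $t\ge t_{r,j}$, so the key is permitted, a contradiction.

On the event of Step 1, induction on the rounds now shows that the true run coincides with the censored run of its own schedule. □

### D.2 The lower bounds in Theorems 1, 2 and 3

Fix $r\le R$. Whether $\rho_r=t$ is decided before round $t$, so the coins from round $\rho_r$ onward are fresh. Hence

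$$t_{r,T}-\rho_r+1=(T-1)(\delta_r-1)+\sum_{j=1}^TY_j,$$

where each $Y_j\ge1$ is geometric with success probability at most $k_rp$. The right side is always at least $T\delta_r/2$. Also $\Pr(Y_j<1/(16k_rp))\le1/16$. By Markov's inequality, with probability at least $7/8$, at least half of the $Y_j$ are at least $1/(16k_rp)$. On that event,

$$t_{r,T}-\rho_r+1\ge\max\Big\{\frac{T\delta_r}2,\frac T{32k_rp}\Big\}=\Omega(C_{k_r}). \tag{9}$$

Three more events have probability at least $7/8$ each. They are the event of Lemma 13, the event $\tau_n\le\bar Q$, and the event $\|\nabla F_{k_r}(\theta_{k_r})\|<8\epsilon$. All four hold with probability at least $1/2$.

In that case (8) and Lemma 13 show that $\theta_{k_r}$ is near no future key. By Lemma 12 it is near the key of $z_{r,T}$. Lemma 13 then gives $\tau_{k_r}\ge t_{r,T}$. Since $\tau_{k_r}-\rho_r+1$ is always nonnegative,

$$\mathbb E[\tau_{k_r}-\rho_r+1]=\Omega(C_{k_r}). \tag{10}$$

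By (8), each round lies in at most two of the intervals $[\rho_r,\tau_{k_r}]$. Therefore $\mathbb E\tau_n=\Omega(\sum_{r=0}^RC_{k_r})$. For $k_r<k\le k_{r+1}$ we have $C_k\le2C_{k_r}$. Together with (3) and $\kappa\asymp K_\alpha$, this proves the lower bound in (1).

If $\alpha=0$ and $n\le\kappa$, then $k_r=n_0+r$ and $\rho_r-1=\tau_{k_r-1}$ for $1\le r\le R$. So (10) is Theorem 2.

For Theorem 3, use the construction with all $n$ clients in stage $0$. Every prefix satisfies (A4) and (A5), so it is an admissible departure instance. The argument for (10), applied up to the first release, shows that this release takes $\Omega(C_n)$ rounds. □

### D.3 Proof of Theorem 5

We replace the counter by a device that reads the set of client types. Let $n\le\sqrt T$, $s_\ell=T2^{-\ell}$ and $h=\lfloor\log_2(T/n)\rfloor$, so that $n\le s_h<2n$.

There are $8n^2$ types $v$, each with one block at scale $s_h$. Each nonempty set $S$ of at most $n$ types has a block $(\ell,S)$ at every level $0\le\ell\le h$, with gate $X_{\ell,S}=\chi_\ell A_{\ell,S}$. It also has a chain $H^\xi_S$, with all weights $w$ equal to $1$. Extend $\Psi$ to the type blocks, and put

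$$X_{h+1,S}=a\Big(\sum_{v\in S}(1-A_v)+\sum_{v\notin S}A_v\Big).$$

These functions are tame in the scaled variables and have disjoint supports. For a large universal constant $M'$, the sampled loss of type $v$ is

$$\Psi-M'ns_hB_v+\frac{M'n}2\sum_{\ell,\;S\not\ni v}s_\ell\|y_{\ell,S}\|^2-\sum_{\ell,S}s_\ell X_{\ell+1,S}B_{\ell,S}-\sum_SX_{0,S}H^\xi_S.$$

The second term has value $O(n^2)=O(T)$ and Hessian $O(1)$. The third is nonnegative, zero at $0$, and has Hessian $O(1)$. The last two are bounded as in Lemmas 10 and 11. So the scaling of Appendix C.6, with a larger $c_*$, gives (A1)–(A3).

*Step 1, stationary points.* With probability at least $15/16$ all $n$ types drawn are distinct. Condition on such a draw, and let $S^*$ be the set of the first $k$ types. Take a point where $\|\nabla\tilde F_k\|<1$ that is near no key of a type $v\notin S^*$ and no key $(\ell,S)$ with $S\not\subseteq S^*$.

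A type block $v\in S^*$ has pull coefficient $g\ge M'$. The functions $X_{h+1,S}$ add $O(1)$ to its gradient, and only where $\frac14\le\|y_v-u_v\|\le\frac13$. There the pull has norm at least $4M'$ and dominates. With Lemma 9, this gives $A_v=1$. Hence $X_{h+1,S}=\mathbf 1\{S=S^*\}$.

For $S\subsetneq S^*$, the gradient in block $(\ell,S)$ has the form (7) with $\nu\ge M'$ and with both coefficients $O(1)$. So $\|y_{\ell,S}\|<\frac12$. The point is therefore near no key $(\ell,S)$ with $S\ne S^*$, and none of those blocks is pulled. Their gradients have norm at least $\|y_{\ell,S}\|$, and $\|y_{\ell,S^*}\|\le4$ as before. Thus $\|y_\ell\|^2<17$ and the cutoffs are inactive. Steps 2 and 3 of Lemma 12 now show that the point is near the last key of chain $S^*$.

*Step 2, hiding.* Permit a type key once that type is present. Permit the keys $(\ell,S)$ once all types in $S$ are present. From that round on, permit one further key of chain $S$ in each round in which some present client has coin $1$. The proof of Lemma 13 applies. Indeed, $B_v$ occurs only in the loss of type $v$, and an unpermitted $B_{\ell,S}$ is multiplied by $X_{\ell+1,S}$, which vanishes around the query.

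The permissions for chain $S^*$ begin in round $\tau_{k-1}+1$, and only $k$ clients are present until $\theta_k$ is released. The argument for (9) and (10), with $\delta_r=1$, gives $\mathbb E[\tau_k-\tau_{k-1}]=\Omega(C_k)$. □

### D.4 Proof of Theorem 6

Use the stages of Appendix C with $\alpha=0$. Fix a smooth $\phi\ge0$ supported on $[\frac1{16},1]$, nonincreasing on $[\frac18,\infty)$, with $\phi'\le-1$ on $[\frac14,\frac34]$. Fix a tame nonincreasing $\phi_0\ge0$ with $\phi_0'\le-1$ on $[0,\frac34]$. For $x\in\mathbb R$, put

$$G_0(x)=T\phi_0(x/T),\qquad V_r(x)=2^rT\,\phi\big(x/(2^rT)\big),\qquad G_r=G_{r-1}+V_r.$$

Give client $i$ the nonnegative loss $\hat G_{r(i)}$, defined as in Appendix C.4. We have $|V_r'|=O(1)$, $|V_r''|=O(1/T)$ and $V_r(0)=0$, and each point lies in at most five of their supports. So the losses are $O(1)$-smooth, are $O(T)$ at $0$, and obey (6). After the scaling of Appendix C.6 the instance is admissible.

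For $k_{r-1}<k\le k_r$, the prefix average is $G_{r-1}+tV_r$ for some $t\in[0,1]$. It has derivative $O(1)$ and is nonincreasing on $[2^rT/8,\infty)$.

We claim that the iterate exceeds $\frac34\,2^rT$ when $\theta_{k_r}$ is released. For $r=0$ this follows from the choice of $\phi_0$. If it holds for $r-1$, the iterate starts stage $r$ beyond $\frac38\,2^rT$ and never moves left during that stage. Since $G_r'\le-1$ on $[\frac14\,2^rT,\frac34\,2^rT]$, the claim holds for $r$.

Each round moves $x$ by $O(1)$, so the protocol needs $\Omega(2^RT)$ rounds. By (3), $2(R+1)\ge\sum_{k=n_0+1}^n\min\{1,\kappa/k\}$. Since $\kappa\asymp K$ and $T\asymp N$, the theorem follows. □

## E Limitations

- **The bounds are worst-case.** They range over all dimensions and all graphs of diameter at most $D$. They do not predict the behavior of a particular architecture or graph, and they say nothing about test accuracy.
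- **Losses may greatly exceed their initial value.** The hard instances use this freedom, which squared and cross-entropy losses have. If all losses are at most $\Delta$ everywhere, the potential in Appendix B.2 also works forward and the gap disappears.
- **Independent clients are only partly settled.** Theorem 5 is tight for $n\le c\sqrt N$. We do not know where between $\sqrt N$ and $N$ the largest price of a doubling lies in that model.
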